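# From Catapults to Power Laws: Exact Tail Exponents for Noise-Free Gradient Descent in Tanh Networks with Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch training with a large learning rate has been observed to turn the empirical spectral density (ESD) of a weight matrix from a Bulk+Spike shape into a heavy-tailed (HT) one. We prove such a transition for gradient descent (GD) and compute its exponent. The model is a two-layer tanh network with a fixed Gaussian second layer and width proportional to the dimension $d$, trained on $n$ isotropic Gaussian samples from a single-index teacher. The initialization scale $s$ tends to zero, arbitrarily slowly if desired, and $\min(d,n/d)\ge s^{-12}$. The learning rate is $\eta=2d(1+2\kappa s^2)$, so that $\kappa=1$ is the stability threshold.

For $\kappa>1$ the loss rises and falls at an explicit time, and the limiting ESD acquires a power-law tail with a logarithmic correction. The exponent left by this catapult is an explicit function of $\kappa$ that decreases from $\infty$ to $2$. Weight normalization makes it strictly smaller. Weight decay of order $s^2$, if not too strong and switched on during the catapult, drives the exponent of the limiting dynamics to $2$. All results hold over finite time windows.

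## 1 Introduction

The weight matrices of trained neural networks (NNs) often have ESDs that are well fitted by a power law $x^{-\alpha}$, typically with $2<\alpha<4$ (Martin & Mahoney, 2021). The fitted exponent is used to compare models (Martin et al., 2021) and to set layer-wise learning rates (Zhou et al., 2023). Kothapalli et al. (2025) showed experimentally that gradient noise is not needed for this. In their two-layer tanh network, one large full-batch step creates a spike, and later steps deform the bulk into an HT shape. Larger learning rates and weight normalization give heavier tails.

**The open question.** Their theory covers the first step only. It leaves open whether the later spectra are true power laws, what sets the exponent, how many steps the transition takes, and whether the spike is responsible for it.

**A solvable regime.** We answer these questions for GD in their architecture and data model, with two changes of scale. The first layer is initialized with standard deviation $s\to0$, and $\min(d,n/d)\ge s^{-12}$. For $\eta=2d(1+2\kappa s^2)$ with fixed $\kappa>1$, we prove:

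*After one rise and fall of the loss, the limiting ESD has power-law exponent $\alpha=1+1/\theta_\infty$, where $\theta_\infty\in(0,1)$ solves*

$$\kappa=\frac{\int_0^{\theta_\infty}e^{3v}(1-v)^{-3/2}\,dv}{\int_0^{\theta_\infty}e^{3v}\,dv}.\tag{1}$$

**Intuition.** For $\kappa>1$ the spike overshoots, changes sign at every step, and grows. Neuron $i$ takes part in this oscillation with amplitude proportional to its output weight $a_i$. The cubic term of tanh converts the oscillation into a steady growth of the whole row, at a rate proportional to $a_i^2$. Squared row norms are therefore multiplied by $e^{\theta a_i^2/2}$, where $\theta$ measures the accumulated loss. For Gaussian $a_i$, this factor has a power-law tail of index $1/\theta$.

Larger rows lower the curvature of the loss, by an amount proportional to $\mathbb E[a^2e^{\theta a^2/2}]=(1-\theta)^{-3/2}$. This ends the oscillation. The expectation diverges at $\theta=1$, so the dynamics stabilize before that point. This is why $\alpha>2$.

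In this regime, our contributions are:

- We determine the limiting ESD, the spike and the training loss throughout the transition. The onset time is asymptotic to $\log(s^2h)/(8(\kappa-1)s^2)$, where $h$ is the width (Theorem 5.1).
- We show that the first-step spike is the same to leading order for all $\kappa$. Its leading-order size therefore determines neither the onset time nor the exponent (Theorem 4.1).
- We prove that Frobenius weight normalization gives a strictly heavier tail at the same learning rate (Theorem 5.3).
- We prove that suitably scaled weight decay, applied from the onset time, sends the limiting exponent to $2$ for every $\kappa>1$ (Theorem 5.4).

## 2 Related Work

**Origins of heavy tails.** Multiplicative gradient noise gives heavy-tailed stationary laws for the iterates (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). Lim et al. (2022) obtain heavy-tailed limits by adding chaotic perturbations to GD. For spectra, Hodgkinson et al. (2025) and Wilson et al. (2026) use a random matrix ensemble with a free heaviness parameter. Defilippis et al. (2025) obtain heavy tails from targets that already have power-law structure.

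Closest to our question, Liu (2026a,b) derives onset laws for full-batch Adam. These results are conditional: one assumes that the updates spread toward a power-law profile, and the other assumes a regularly varying edge profile. We derive the power law from the GD iteration, and all our random inputs are Gaussian.

**Large learning rates and weight spectra.** Wang et al. (2023) prove that the bulk is invariant at small learning rates in linear-width networks. Analyses of one step (Ba et al., 2022), two steps (Moniri & Hassani, 2026) and coupled finite-rank updates (Lauditi et al., 2026) describe outliers outside the bulk. In our regime a positive fraction of the eigenvalues leaves the initial bulk.

The catapult mechanism, including its logarithmic time scale, is due to Lewkowycz et al. (2020); see also Zhu et al. (2022). The principle that oscillations at the edge of stability (Cohen et al., 2021) drive the weights toward lower curvature is due to Damian et al. (2023). We use that principle and the standard change of variables for a period-doubling bifurcation. It is also classical that exponentiating an exponential-tailed variable gives a power law (Reed & Hughes, 2002). Our work is to show that GD carries out this exponentiation, and to control the dynamics when the row norms barely have a second moment.

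## 3 Preliminaries and Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $d_L$ for the Lévy distance. The symbol $o_{\mathbb P}$ refers to convergence in probability over the data and the initialization.

**Dataset.** The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. The label $y_j$ is $\sigma_*(\beta\cdot x_j)$ plus independent centered Gaussian noise of fixed variance. Here $|\beta|=1$, and $\sigma_*$ is a fixed Lipschitz function with $\mu_*=\mathbb E_{z\sim\mathcal N(0,1)}[z\sigma_*(z)]\neq0$, for example softplus.

**Learning.** With $\sigma=\tanh$, the student and its loss are

$$f(x)=\frac1{\sqrt h}\,a^\top\sigma\!\left(\frac{Wx}{\sqrt d}\right),\qquad R(W)=\frac1{2n}\sum_{j=1}^n\big(f(x_j)-y_j\big)^2.$$

The entries of $a\in\mathbb R^h$ are i.i.d. $\mathcal N(0,1)$ and stay fixed. The entries of $W_0\in\mathbb R^{h\times d}$ are i.i.d. $\mathcal N(0,s^2)$. The data, $a$ and $W_0$ are independent.

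### 3.1 Training Procedure

The updates are

$$W_{t+1}=\gamma_t\big(W_t-\eta\nabla R(W_t)\big).$$

Plain **GD** has $\gamma_t=1$. Weight normalization (**WN**) chooses $\gamma_t>0$ so that $\|W_{t+1}\|_F=\|W_0\|_F$. Weight decay uses a prescribed $\gamma_t<1$. We write

$$R_t=R(W_t),\qquad S_t=\frac{W_t^\top W_t}{s^2d},\qquad u_t=\frac1{\sqrt h}\,\mathbb E_x[f_t(x)x].$$

**Assumption 3.1.** As $d\to\infty$, we have $h/d\to\psi\in(0,\infty)$, $s\to0$ and $\min(d,n/d)\ge s^{-12}$. The learning rate is $\eta=2d(1+2\kappa s^2)$ with $\kappa$ fixed.

Since $s$ may vanish arbitrarily slowly, our results also hold to any prescribed accuracy and confidence for small fixed $s$, a fixed ratio $n/d\ge s^{-12}$, and large $d$.

### 3.2 Limit Laws and Tail Exponents

A law $\nu$ has *power-law exponent* $\alpha$ if $\nu((x,\infty))$ is regularly varying with index $1-\alpha$. This matches the convention of fitting a density $x^{-\alpha}$.

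For $\theta\in[0,1)$, let $\nu_\theta$ be the generalized Marchenko–Pastur (MP) law whose Stieltjes transform $m(z)=\int(x-z)^{-1}\nu_\theta(dx)$ solves

$$z=-\frac1m+\psi\,\mathbb E_{a\sim\mathcal N(0,1)}\left[\frac{e^{\theta a^2/2}}{1+e^{\theta a^2/2}\,m}\right].$$

In particular, $\nu_0$ is the MP limit of the ESD of $S_0$.

**Proposition 3.2.** *For $\theta\in(0,1)$ and $x\to\infty$,*

$$\nu_\theta((x,\infty))\sim\psi\sqrt{\frac{\theta}{\pi\log x}}\;x^{-1/\theta}.$$

*Thus $\nu_\theta$ has power-law exponent $1+1/\theta$.*

The proof is in Appendix A.

## 4 The Bulk+Spike Phase

**Theorem 4.1.** *Under Assumption 3.1, the following hold for GD and WN.*

1. *For every $\kappa$, the top eigenvalue of $S_1$ is $(4\mu_*^2+o_{\mathbb P}(1))/s^2$. Its eigenvector is $\pm\beta+o_{\mathbb P}(1)$, and the second eigenvalue is $O_{\mathbb P}(1)$.*
2. *If $\kappa<1$, then $\sup_{t\le s^{-3}}d_L(\mathrm{ESD}(S_t),\nu_0)=o_{\mathbb P}(1)$.*

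Appendix B gives the proof. It linearizes the dynamics and shows that the deviation of the spike from its equilibrium is multiplied by about $-(1+4(\kappa-1)s^2)$ at each step.

**Remark.** When $s\log d\to0$, the horizon $s^{-3}$ is much longer than the onset time for any fixed $\kappa>1$. On that time scale, a large spike aligned with the teacher is not sufficient for heavy tails.

## 5 The Power-Law Phase

### 5.1 From an Unstable Spike to an HT ESD

For $\kappa>1$, let $H$ solve

$$H'(\theta)=\kappa-(1-\theta)^{-3/2}-3H(\theta),\qquad H(0)=0.\tag{2}$$

Then $e^{3\theta}H(\theta)=\int_0^\theta e^{3v}(\kappa-(1-v)^{-3/2})\,dv$. The integrand changes sign once and is not integrable at $1$. Hence $H$ is positive on $(0,\theta_\infty)$ and negative on $(\theta_\infty,1)$, where $\theta_\infty$ is the unique solution of (1). Define $\Theta$ on $\mathbb R$ by

$$\Theta'=H(\Theta),\qquad\Theta(0)=\theta_\infty/2.$$

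It increases from $0$ to $\theta_\infty$, and $\Theta'$ tends to zero at both ends.

**Theorem 5.1.** *Run GD under Assumption 3.1 with $\kappa>1$. There are $\varepsilon=\varepsilon(\kappa)>0$ and a random step*

$$T=(1+o_{\mathbb P}(1))\,\frac{\log(s^2h)}{8(\kappa-1)s^2}$$

*such that, with $\tau_t=8s^2(t-T)$, the following hold uniformly in $0\le t\le T+s^{-2-\varepsilon}$.*

1. *(Spectrum.) $d_L\big(\mathrm{ESD}(S_t),\nu_{\Theta(\tau_t)}\big)=o_{\mathbb P}(1)$.*
2. *(Weights.) $\big\|W_t-\operatorname{diag}\big(e^{\Theta(\tau_t)a_i^2/4}\big)W_0-\sqrt d\,a u_t^\top\big\|_F=o_{\mathbb P}(\|W_0\|_F)$.*
3. *(Spike and loss.) Each of $\lambda_{\max}(S_t)/h$, $|u_t|^2/s^2$ and $2R_t/(hs^2)$ equals $\Theta'(\tau_t)/2+o_{\mathbb P}(1)$.*
4. *(Accumulated loss.) $\Theta(\tau_t)=\frac{32}{h}\sum_{k<t}R_k+o_{\mathbb P}(1)$.*

*If also $\log d=O(\log(1/s))$, then $u_t$ is within $o_{\mathbb P}(s)$ of the line spanned by $\beta$.*

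The proof is in Appendices B–D. We first follow the linear instability until the oscillation is visible. We then remove the oscillation from each row by a change of variables and show that the remaining motion is a dilation. The main difficulty is that errors along $u_t$ can grow at three times the rate of the rows, and rare large rows feed their errors back to all neurons. A weighted norm controls this feedback for every $\theta<1$. Two scalar recursions remain, and their limit is (2).

**Corollary 5.2.** *In Theorem 5.1, let $t\le T+s^{-2-\varepsilon}$ satisfy $s^2(t-T)\to\infty$. Then the ESD of $S_t$ converges weakly in probability to $\nu_{\theta_\infty}$. Its exponent $\alpha(\kappa)=1+1/\theta_\infty$ is a strictly decreasing bijection from $(1,\infty)$ onto $(2,\infty)$, and*

$$\alpha(\kappa)\sim\frac{3}{4(\kappa-1)}\quad(\kappa\downarrow1),\qquad \alpha(\kappa)-2\sim\frac{36}{(1-e^{-3})^2\kappa^2}\quad(\kappa\to\infty).$$

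**Remark.** The exponents $4$, $3$ and $2.5$ occur at $\kappa\approx1.42$, $1.87$ and $2.80$. The exponent does not depend on the teacher, the label noise or the aspect ratio. By part 4, it can be read from the area under the training loss curve. Part 3 shows that the spike grows to order $h$ and then recedes, a motion that Kothapalli et al. (2025) observed numerically at $s=1$.

### 5.2 Effect of Weight Normalization

Define $\tilde H$ and $P$ by

$$\tilde H'=\frac{\kappa}{P}-(1-\theta)^{-3/2}-3\tilde H,\qquad \frac1P=(1-\theta)^{-1/2}+\frac{\tilde H}2,\qquad\tilde H(0)=0.\tag{3}$$

This is a linear equation for $\tilde H$.

**Theorem 5.3.** *Run WN under Assumption 3.1 with $\kappa>1$. The function $\tilde H$ has a unique zero $\tilde\theta_\infty$ in $(0,1)$. Let $\tilde\Theta'=P(\tilde\Theta)\tilde H(\tilde\Theta)$ with $\tilde\Theta(0)=\tilde\theta_\infty/2$. Then Theorem 5.1 holds with $\tilde\Theta$ in place of $\Theta$, after dividing $S_t$ in part 1 by $P(\tilde\Theta(\tau_t))$ and multiplying the diagonal matrix in part 2 by $P(\tilde\Theta(\tau_t))^{1/2}$. The final exponent satisfies*

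$$2<1+1/\tilde\theta_\infty<\alpha(\kappa).$$

### 5.3 Weight Decay Selects the Exponent 2

**Theorem 5.4.** *Suppose Assumption 3.1 holds with $\kappa>1$, and fix $0<\lambda<\kappa$. Run GD until the step $T$ of Theorem 5.1, and use $\gamma_t=e^{-4\lambda s^2}$ for $t\ge T$. The system*

$$\Theta_\lambda'=J,\qquad J'=J\big(\kappa-\lambda-e^{-\lambda\tau}(1-\Theta_\lambda)^{-3/2}-3J\big),\tag{4}$$

*started from $(\theta_\infty/2,H(\theta_\infty/2))$, has a solution with $\Theta_\lambda<1$ for all $\tau\ge0$. Uniformly for $\tau_t$ in compact subsets of $[0,\infty)$,*

$$d_L\big(\mathrm{ESD}(e^{\lambda\tau_t}S_t),\,\nu_{\Theta_\lambda(\tau_t)}\big)=o_{\mathbb P}(1).$$

*The exponent $1+1/\Theta_\lambda(\tau)$ decreases to $2$ as $\tau\to\infty$.*

Weight decay shrinks the typical rows, so the reduction of curvature must come from ever rarer rows. This pushes $\theta$ to the value at which their contribution diverges. Theorems 5.3 and 5.4 are proved in Appendix D.

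## 6 Conclusion

For tanh networks with small initialization, a fixed Gaussian second layer and a learning rate just above the stability threshold, noise-free GD produces a power-law ESD. The first step creates the spike, and the instability of the spike creates the tail. The learning rate sets the exponent through (1), and self-stabilization keeps it above $2$. Appendix E lists the cases that remain open.

## A Preliminary Estimates

### A.1 Rescaled Dynamics

Put $\ell=\log(1/s)$ and $c=\eta/d=2+4\kappa s^2$. We write $\tilde O(X)$ for a quantity of norm at most $C\ell^CX$. Constants never depend on $d,n,s$, the step or the neuron. Matrix norms are operator norms unless marked otherwise. Note that $h^{-1/2}=O(s^6)$.

Brackets denote averages over neurons: $\langle\phi\rangle_I=h^{-1}\sum_{i\in I}\phi_i$, with all neurons included when $I$ is omitted. We write $\mathbb E_n$ for the sample average and $\mathbb E$ for the expectation over a fresh sample.

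Let $w_i^t$ be row $i$ of $W_t/\sqrt d$. Then $w_i^0=sg_i$ with $g_i\sim\mathcal N(0,I/d)$. Let $G$ be the matrix with rows $g_i$, and put $F=f/\sqrt h=\langle a\,\sigma(w\cdot x)\rangle$. One step reads

$$w_i'=w_i-ca_i\Gamma(w_i),\qquad w_i^+=\gamma w_i',\qquad \Gamma(w)=\mathbb E_n\big[(F-y/\sqrt h)\,\sigma'(w\cdot x)\,x\big].$$

Define

$$\Phi(w)=\mathbb E[\sigma(w\cdot x)x],\qquad\Psi(w)=\mathbb E[\sigma(w\cdot x)^2xx^\top],\qquad N(w)=|w|^2I+2ww^\top.$$

Then $u=\langle a\Phi(w)\rangle$ and $D\Phi=I-\Psi$. The map $\Psi$ is even, its derivatives of each order are bounded uniformly in $d$, and its quadratic Taylor term is $N$. Therefore

$$\Psi(w)=O(|w|^2),\quad D\Psi(w)=O(|w|),\quad(\Psi-N)(w)=O(|w|^4),\quad D(\Psi-N)(w)=O(|w|^3).\tag{5}$$

Also $|\Phi(w)|\le\min(1,|w|)$ and $\Phi(w)=w+O(|w|^3)$. Since $|z\sigma'(z)-\sigma(z)|\le C\min(1,|z|^3)$, for $\gamma\in[1/2,2]$ we have

$$|\Phi(\gamma w)-\gamma\Phi(w)|\le C|1-\gamma|\min(1,|w|^3).\tag{6}$$

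Direct expansion gives, for scalar $\xi$,

$$N(z+\xi u)u=N(z)u+2\xi N(u)z+3\xi^2|u|^2u.\tag{7}$$

### A.2 A High-Probability Event

Call neuron $i$ *moderate* if $a_i^2\le24\ell$. Put $\bar y=y-f_0(x)$.

**Lemma A.1.** *With probability tending to one:*

- **(E1)** *$\|G\|\le C$ and $\max_i\big||g_i|^2-1\big|\le s^5$.*
- **(E2)** *The empirical law of the $a_i$ is within Kolmogorov distance $s^5$ of $\mathcal N(0,1)$, and $\langle1+a^4\rangle_{\rm not\ moderate}\le s^{10}$.*
- **(E3)** *$\mathbb E_ny^2\le C$ and $\mathbb Ef_0^2+\mathbb E_nf_0^2\le s$.*
- **(E4)** *For all $w,w'\in\mathbb R^d$, unit vectors $v,v'$, functions $\phi_1,\phi_2\in\{1,\sigma,\sigma'\}$ and $Z_1,Z_2\in\{1,v\cdot x,v'\cdot x,\bar y\}$,*
$$\big|(\mathbb E_n-\mathbb E)[\phi_1(w\cdot x)\phi_2(w'\cdot x)Z_1Z_2]\big|\le s^5.$$

*Proof.* Given $W_0$ and $x$, the variable $f_0(x)$ is centered Gaussian. Its variance is at most $1$ and has mean at most $s^2$. Now (E1)–(E3) follow from Gaussian norm bounds, the Dvoretzky–Kiefer–Wolfowitz inequality, the law of large numbers and Markov's inequality.

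For (E4), clip $Z_1,Z_2$ to $[-\ell,\ell]$. We claim that the clipping errors have norm $\tilde O(s^6)$ in both $L^2(\mathbb E)$ and $L^2(\mathbb E_n)$.

For $\bar y$, which is unconditionally sub-Gaussian, this follows from Markov's inequality. For fixed $v$, the population norm of the clipping error of $v\cdot x$ is at most $Ce^{-\ell^2/4}$. Its empirical norm has mean at most this value and is an $n^{-1/2}$-Lipschitz function of the data matrix $X$. It is also $\|X\|/\sqrt n$-Lipschitz in $v$, and $\|X\|\le2\sqrt n$ with high probability. Gaussian concentration at deviation $\ell s^6$, with a union bound over an $s^6$-net of the sphere, proves the claim.

After clipping, each of the four factors is a function of one linear form in $(x,\bar y)\in\mathbb R^{d+1}$, with supremum and total variation $O(\ell)$. Their product is thus a signed mixture, of mass $O(\ell^4)$, of indicators of intersections of at most four half-spaces. This class has VC dimension $O(d)$. Conditionally on the initialization, its expected uniform deviation is $O(\sqrt{d/n})=O(s^6)$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives (E4). ∎

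Appendices B and C are deterministic on this event. By (E1), arbitrary scalars $\phi_i$, even if they depend on the trajectory, satisfy

$$|\langle\phi g\rangle|\le Ch^{-1/2}\max_i|\phi_i|,\qquad\|\langle\phi\,gg^\top\rangle\|\le Ch^{-1}\max_i|\phi_i|.\tag{8}$$

### A.3 Limit Laws and Proof of Proposition 3.2

Let $G_\theta=\operatorname{diag}(e^{\theta a_i^2/4})G$. The theorem of Silverstein & Bai (1995) gives the generalized MP limit for $G^\top DG$ whenever $D$ is diagonal, independent of $G$, and has a weakly convergent empirical law. It requires no moments of that law. Hence the ESD of $G_\theta^\top G_\theta$ converges to $\nu_\theta$.

We also use two inequalities for $h\times d$ matrices $A,B$ (Bai & Silverstein, 2010, Appendix A). The Lévy distance between the ESDs of $A^\top A$ and $B^\top B$ satisfies

$$d_L\le\frac{\operatorname{rank}(A-B)}d,\qquad d_L^4\le\frac2{d^2}\big(\|A\|_F^2+\|B\|_F^2\big)\|A-B\|_F^2.\tag{9}$$

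For $\bar\theta<1$, the variable $(1+a^4)e^{\bar\theta a^2/2}$ is integrable. So $\theta\mapsto h^{-1/2}G_\theta$ is bounded and Lipschitz in Frobenius norm on $[0,\bar\theta]$, with $O_{\mathbb P}(1)$ constants. By (9), the convergence to $\nu_\theta$ is uniform on $[0,\bar\theta]$.

*Proof of Proposition 3.2.* Give row $i$ the weight $e^{\theta a_i^2/2}$, and let $p(x)=\psi\,\mathbb P(e^{\theta a^2/2}>x)$. There are $(p(x)+o_{\mathbb P}(1))d$ rows of weight above $x$. When $p(x)<1$, the corresponding rows of $G$ have all singular values in $1\pm(\sqrt{p(x)}+o_{\mathbb P}(1))$ (Davidson & Szarek, 2001).

Fix $\xi\in(0,1)$ and take $x$ large. The rows of weight above $(1+\xi)x$ produce at least as many eigenvalues above $(1+\xi/2)x$.

Next delete the rows of weight above $(1-\xi)x$, and split the others at weight $\sqrt x$. The remaining Gram matrix has norm at most

$$\sqrt x\,(1+\sqrt\psi)^2+(1-\xi)x\Big(1+\sqrt{p(\sqrt x)}\Big)^2+o_{\mathbb P}(1)<x.$$

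Hence $p((1+\xi)x)\le\nu_\theta((x,\infty))\le p((1-\xi)x)$. The Gaussian tail formula gives $p(x)\sim\psi\sqrt{\theta/(\pi\log x)}\,x^{-1/\theta}$. Let $\xi\downarrow0$. ∎

## B The Linear Phase

Equip families $\Delta=(\Delta_i)_{i\le h}$ of vectors in $\mathbb R^d$ with the Hilbert norm $\|\Delta\|^2=\langle|\Delta|^2\rangle$. Let $\mathcal P$ be the orthogonal projection onto families of the form $(a_iv)_i$, so that $(\mathcal P\Delta)_i=a_i\langle a\Delta\rangle/\langle a^2\rangle$. Set

$$\Delta^t=w^t-w^0,\qquad M_t=\|\Delta^t\|+h^{-1/2},\qquad D_t=M_t+\max_{i\ \rm moderate}|\Delta_i^t|.$$

The first gradient step is $B_i=ca_ih^{-1/2}\mathbb E_n[\bar y\,\sigma'(w_i^0\cdot x)x]$. By (E3) and (E4),

$$B_i=ca_ih^{-1/2}\big(\mathbb E[\bar yx]+O(s^2)\big),\qquad\mathbb E[\bar yx]=\mu_*\beta+O(\sqrt s).\tag{10}$$

Define

$$\Lambda=1+4(\kappa-1)s^2,\qquad p_t=\mathcal P\Big(\Delta^t-\frac B{1+\Lambda}\Big),\qquad q_t=(I-\mathcal P)\Delta^t.$$

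Then $p_0=-h^{-1/2}a(\mu_*\beta+o(1))$ and $M_t\asymp\|p_t\|+\|q_t\|+h^{-1/2}$.

**Lemma B.1.** *Run GD or WN. Suppose $D_t\le s$, and put $\vartheta=sD_t+s^4$. Then*

$$p_{t+1}=-\Lambda p_t+O(\vartheta M_t),\qquad q_{t+1}=q_t+O(\vartheta M_t+s^2h^{-1/2}).\tag{11}$$

*If $D_k\le s$ for all $k\le t$, then also*

$$D_{t+1}=\tilde O\Big(M_{t+1}+s^2\sum_{k\le t}M_k\Big).\tag{12}$$

*Proof.* We drop the index $t$. Writing $F-F_0$ as an integral gives

$$\Gamma(w_i)=\frac1h\sum_ka_kA_{ik}\Delta_k-h^{-1/2}\mathbb E_n[\bar y\,\sigma'(w_i\cdot x)x],$$

$$A_{ik}=\int_0^1\mathbb E_n\big[\sigma'(w_i\cdot x)\,\sigma'((w_k^0+\xi\Delta_k)\cdot x)\,xx^\top\big]\,d\xi.$$

By (E4), $\|A_{ik}\|\le2$. For moderate $i,k$, use $\sigma'(z)\sigma'(z')=1-z^2-z'^2+O(z^4+z'^4)$ to get

$$A_{ik}=(1-2s^2)I-2s^2(g_ig_i^\top+g_kg_k^\top)+O(\vartheta).$$

For moderate $i$, the label term differs from its initial value by $O(\vartheta h^{-1/2})$. Since $\|G\|\le C$, the two rank-one terms contribute $\tilde O(h^{-1/2})M$ to the norm of the update. By (E2) and Cauchy–Schwarz, non-moderate indices contribute $O(s^5M)$. Finally, $c(1-2s^2)\langle a^2\rangle=1+\Lambda+O(s^4)$. So $\Delta'=w'-w^0$ satisfies

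$$\Delta'=\Delta-(1+\Lambda)\mathcal P\Delta+B+O(\vartheta M).\tag{13}$$

By (10), $\|(I-\mathcal P)B\|=O(s^2h^{-1/2})$. This proves (11) for GD. The same expansion gives, for moderate $i$ and a vector $v_t$ common to all neurons,

$$\Delta_i^{t+1}=\Delta_i^t+a_iv_t+\tilde O(s^2M_t).\tag{14}$$

For WN, (E1) gives $\|\mathcal Pw^0\|=O(sh^{-1/2})$. By (13),

$$\|w'\|^2-\|w\|^2=O\big(s\vartheta M+s^3h^{-1/2}+s^2M^2+Mh^{-1/2}\big)=O(s\vartheta M+s^3h^{-1/2}).$$

Since $\|w\|\sim s$, we get $s|1-\gamma|=O(\vartheta M+s^2h^{-1/2})$. This also bounds the norm of the correction $(\gamma-1)w'$. Its projection under $\mathcal P$ is $O(\vartheta M)$, because $\|\mathcal Pw'\|=O(M)$. On each moderate neuron it is $\tilde O(s^2M)$. Thus (11) and (14) hold for WN too.

Summing (14) gives $\Delta_i^{t+1}=a_iv+\tilde O(s^2\sum_kM_k)$ on moderate neurons. Taking the $L^2$ norm over these neurons bounds $|v|$ by the right side of (12), and (12) follows. ∎

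*Proof of Theorem 4.1.* We have $\gamma_0=1+o(1)$. By (10), $W_1/\sqrt d$ equals the rank-one matrix $(2+o(1))h^{-1/2}a\,\mathbb E[\bar yx]^\top$ plus a matrix of operator norm $O(s)$. This gives part 1.

Let $\kappa<1$, so that $0<\Lambda<1$. Suppose $D_k\le s^3$ for all $k\le t\le s^{-3}$. By (11), each step multiplies $\|p_k\|+\|q_k\|+h^{-1/2}$ by at most $1+Cs^4$ and adds at most $Cs^2h^{-1/2}$. Hence $M_k=O(s^{-1}h^{-1/2})=O(s^5)$ for $k\le t+1$. Then (12) gives $D_{t+1}=\tilde O(s^4)\le s^3$. By induction $\|\Delta^t\|=o(s)$ for $t\le s^{-3}$, and (9) gives part 2. ∎

Now let $\kappa>1$ and fix $\varepsilon\in(0,1/10)$. Let $T_0$ and $T_1$ be the first steps at which $\|p_t\|$ reaches $s^3$ and $s^{1+\varepsilon}$, respectively.

**Lemma B.2.** *For $t<T_1$, we have $p_{t+1}=-\Lambda p_t+O(s^{2+\varepsilon/2}\|p_t\|)$. For $t\le T_1$,*

$$M_t=O(\|p_t\|),\qquad D_t=\tilde O(\|p_t\|),\qquad R_t=O(h\|p_t\|^2),\qquad\|au_t-p_t\|=O(s^2\|p_t\|+h^{-1/2}).$$

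*In particular, $T_1\sim\log(s^{1+\varepsilon}\sqrt h)/(4(\kappa-1)s^2)$ and $T_1-T_0\asymp\ell/s^2$.*

*Proof.* Assume for $k\le t<T_1$ that $\|p_k\|\ge\|p_0\|$, $\|q_k\|\le K\|p_k\|$ and $D_k\le s^{-\varepsilon/2}\|p_k\|$. This holds at $t=0$.

Then $\vartheta=O(s^{2+\varepsilon/2})$, and (11) gives the stated recursion. So $\|p_k\|$ grows by a factor of at least $1+2(\kappa-1)s^2$ per step, and $s^2\sum_{k\le t}\|p_k\|\le C\|p_{t+1}\|$.

Summing the second relation in (11) gives $\|q_{t+1}\|\le C(1+Ks^{\varepsilon/2})\|p_{t+1}\|$, with $C$ independent of $K$. Take $K=2C$. Then (12) gives $D_{t+1}=\tilde O(\|p_{t+1}\|)$, which closes the induction.

The loss bound holds because $\sigma$ is $1$-Lipschitz. The last bound follows from $u_t=u_0+\langle a\Delta^t\rangle+O(s^2M_t)$ and $|u_0|\le h^{-1/2}$. ∎

## C The Nonlinear Phase

Fix $\bar\theta\in(0,1)$ and $K>1$, and set $\varepsilon=(1-\bar\theta)/10$. The *window* is $T_0\le t\le T_0+2s^{-2-\varepsilon}$. In it, define

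$$\theta_t=16\sum_{T_0\le k<t}|u_k|^2,\qquad\delta_t=\theta_{t+1}-\theta_t,\qquad\Pi_t=\prod_{T_0\le k<t}\gamma_k,$$

$$r_i=se^{\theta_ta_i^2/4},\qquad\bar z_i=\Pi_tr_ig_i,\qquad\rho=s^{1-\theta_t},\qquad\hat r_i=\max(r_i,\rho).$$

Thus $\bar z_i$ is the predicted non-oscillating part of row $i$, and $\rho$ is the value of $r_i$ at $a_i^2=4\ell$. We work under the following hypothesis, which is verified in Appendix D:

$$\theta_k\le\bar\theta,\qquad|u_k|\le Ks,\qquad K^{-1}\le\Pi_k\le K\qquad\text{for }T_0\le k\le t.\tag{H}$$

It implies $s\le\rho\le s^{10\varepsilon}$.

Call a neuron *active* at time $t$ if it is moderate, $r_i\le s^{3\varepsilon}$, and $|g_i\cdot u_k|\le s^2|u_k|$ for every $k$ in the window. The active set decreases with $t$. The *core* consists of the active neurons with $a_i^2\le4\ell$. Under (H) the core does not change with time.

**Lemma C.1.** *Under (H),*

$$\langle1+a^4\rangle_{\rm inactive}+\langle r\rangle_{\rm active\setminus core}+\langle r^3\rangle_{\rm active}=\tilde O(s^2\rho),\tag{15}$$

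$$\langle r^2\rangle_{\rm active}=\frac{s^2}{(1-\theta)^{1/2}}+\tilde O(s^2\rho),\qquad\langle a^2r^2\rangle_{\rm active}=\frac{s^2}{(1-\theta)^{3/2}}+\tilde O(s^2\rho).\tag{16}$$

*Also $\langle a^2\rangle_{\rm active}=1+\tilde O(s^2\rho)$, $\langle a^4\rangle_{\rm active}=3+\tilde O(s^2\rho)$ and $\langle a^2\rangle_{\rm core}=1+\tilde O(s^2)$.*

*Proof.* By (E1), at most $Cs^{-4}$ neurons violate $|g_i\cdot u_k|\le s^2|u_k|$ for a given $k$. Over the whole window they form a fraction $O(s^{-7}/h)=O(s^5)$. By (E2), each average in the lemma is therefore within $\tilde O(s^5)$ of the corresponding truncated Gaussian integral.

The event $r>s^{3\varepsilon}$ has Gaussian probability at most $s^{2(1-3\varepsilon)/\theta}$. This is at most $s^{3-\theta}=s^2\rho$, because $1-\theta\ge6\varepsilon$. Gaussian integration also gives

$$\mathbb E[r;\,a^2>4\ell]=O(s^2\rho),\qquad\mathbb E[(1+a^2)r^2;\,a^2>4\ell]=\tilde O(s^2\rho^2).$$

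On the core, $r^3\le\rho r^2$. The claims now follow from $\mathbb Ee^{\theta a^2/2}=(1-\theta)^{-1/2}$ and $\mathbb E[a^2e^{\theta a^2/2}]=(1-\theta)^{-3/2}$. ∎

**Proposition C.2.** *Run GD, WN, or the scheme of Theorem 5.4. If $t$ is in the window and (H) holds, then*

$$|w_i^t-\bar z_i-a_iu_t|\le s^{4\varepsilon}r_i\quad\text{for every active }i,\tag{17}$$

$$u_{t+1}=-\gamma_t\Big[1+4s^2\big(\kappa-\Pi_t^2(1-\theta_t)^{-3/2}\big)-24|u_t|^2\Big]u_t+O(s^{3+3\varepsilon}),\tag{18}$$

$$2R_t/h=|u_t|^2+O(s^4),\qquad|1-\gamma_t|=\tilde O(s\rho),\qquad\langle|w^t|^2\rangle_{\rm inactive}=O(s^{2+3\varepsilon}).\tag{19}$$

*Proof.* Lemma B.2 gives (17) at $T_0$. Assume (H) and (17) up to time $t$. Steps 1–4 prove (18) and (19) at these times. Steps 5–7 prove (17) at $t+1$, provided (H) still holds then. We use throughout that $s\le r$, and that $|w|=\tilde O(r)$ on active neurons.

**Step 1: the gradient.** Put $F^\perp=F-u\cdot x$, so that $\mathbb E[F^\perp x]=0$. By (15),

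$$\|F^\perp\|_{L^2}\le C\langle|a|\min(1,|w|^3)\rangle=\tilde O(s^2\rho).$$

Moreover $\mathbb E[F^\perp\sigma'(w\cdot x)x]=-\mathbb E[F^\perp\sigma(w\cdot x)^2x]$. Sampling errors are $O(s^5)$ by (E4), and the labels contribute $O(h^{-1/2})$. Hence, for every $w\in\mathbb R^d$,

$$\Gamma(w)=u-\Psi(w)u+\tilde O\big(s^2\rho\min(1,|w|^2)+s^5\big).\tag{20}$$

The same decomposition gives the formula for $R_t$ in (19).

**Step 2: the linear part of the network.** On an active neuron, (5), (17) and (20) give

$$w'-w=-cau+2aN(\bar z+au)u+\tilde O(s^{1+4\varepsilon}r^2)=-2au+\tilde O(sr^2).$$

So $w+\xi(w'-w)=\bar z+(1-2\xi)au+O(s^{4\varepsilon}r)$ for $\xi\in[0,1]$. Integrate $D\Phi=I-\Psi$ along this segment and apply (7):

$$\Phi(w')-\Phi(w)=-cau+4aN(\bar z)u+4a^2N(u)\bar z+8a^3|u|^2u+\tilde O(s^{1+4\varepsilon}r^2).$$

Multiply by $a$ and average. By (8) and (16),

$$\langle a^2N(\bar z)\rangle_{\rm active}=\Pi^2s^2(1-\theta)^{-3/2}I+\tilde O(s^2\rho),\qquad\langle a^3\bar z\rangle_{\rm active}=\tilde O(h^{-1/2}).$$

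Every neuron has $|w'-w|\le C|a|s$, so the inactive ones contribute $\tilde O(s^3\rho)$. Therefore $\langle a\Phi(w')\rangle$ equals the right side of (18) with $\gamma_t$ replaced by $1$.

**Step 3: the scaling factor.** For GD and weight decay, $|1-\gamma|=O(s^2)$. For WN,

$$\|w'\|^2-\|w\|^2=-2c\langle a\,w\cdot\Gamma(w)\rangle+c^2\langle a^2|\Gamma(w)|^2\rangle.$$

On active neurons, $w\cdot\Gamma(w)=u\cdot\Phi(w)+\tilde O(sr^3)$ and $|\Gamma(w)|^2=|u|^2+\tilde O(s^2r^2)$. On every neuron, $|\Gamma(w)|$ and $|w\cdot\Gamma(w)|$ are $O(s)$. The latter bound uses $|z\sigma'(z)|\le1$ and the loss formula.

By (15), the displayed difference is $c(c-2)|u|^2+\tilde O(s^3\rho)=\tilde O(s^3\rho)$. Thus $|1-\gamma|=\tilde O(s\rho)$ in all cases. Now (6) gives $u^+=\gamma\langle a\Phi(w')\rangle+\tilde O(s^3\rho^2)$, which proves (18). In particular,

$$u^+=-\gamma u+O(s^3)=-u+\tilde O(s^2\rho).\tag{21}$$

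**Step 4: inactive rows.** For any neuron put $v=w-aD\Phi(w)u$. By (20), $w'=w-2aD\Phi(w)u+O(|a|s^2)$. Since $\sigma''(z)$ and $z\sigma''(z)$ are bounded, $D\Phi(w^+)=D\Phi(w)+O((1+|a|)s)$. With (21), this gives

$$v^+=\gamma v+O((1+a^2)s^2).$$

Summing over the window yields $|w_i^t|\le C|w_i^{T_0}|+C(1+a_i^2)s^{-\varepsilon}$. We have $\|\Delta^{T_0}\|=O(s^3)$, so (15) gives $\langle|w^t|^2\rangle_{\rm inactive}=\tilde O(s^{2-2\varepsilon}\rho)$. This completes (19).

**Step 5: removing the oscillation.** For an active neuron define

$$z=w-au,\qquad Q(z,u)=a\Psi(z)u+3a^3|u|^2u,\qquad\zeta=z+Q(z,u),\qquad\omega=s^2r\hat r^2.$$

Here $Q=\tilde O(sr^2)$, and $Q$ is odd in $u$. By (5) and (7),

$$\Psi(z+au)u=\Psi(z)u+2aN(u)z+3a^2|u|^2u+\tilde O(s^2r^3).$$

Substituting in (20), we obtain

$$z^+=\gamma\big[z+2Q(z,u)+4a^2N(u)z\big]+a\chi+\tilde O(\omega),$$

where $\chi=\gamma(1-c)u-u^+=O(s^3)$ is common to all neurons.

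It follows that $z^+-z=\tilde O(sr\hat r)$. By (5) and (21), $Q(z^+,u^+)=-\gamma Q(z,u)+\tilde O(\omega)$. Therefore

$$\zeta^+=\gamma\big(I+4a^2N(u)\big)\zeta+a\chi+\tilde O(\omega).$$

Because $|g\cdot u|\le s^2|u|$, the prediction satisfies

$$\bar z^+=\gamma e^{4a^2|u|^2}\bar z=\gamma\big(I+4a^2N(u)\big)\bar z+\tilde O(\omega).$$

Define the common offset by $m_{T_0}=0$ and $m_{k+1}=\gamma_km_k+\chi_k$. Define the individual errors by $e_i=(\zeta_i-\bar z_i-a_im)/\Pi$. At $T_0$ they are $\tilde O(s^3)$. Since $\|N(u)\|=3|u|^2=3\delta/16$, subtraction gives

$$|e^+|\le\exp(3a^2\delta/4)\,|e|+C|a|^3\delta\,|m|+\tilde O(s^2r\hat r^2).\tag{22}$$

**Step 6: the common offset.** By (15),

$$u=\langle a\Phi(w)\rangle=\langle aw\rangle_{\rm core}+\tilde O(s^2\rho).$$

Insert $w=au+\bar z+am+\Pi e-Q$, and use (8) and $\langle a^2\rangle_{\rm core}=1+\tilde O(s^2)$. This gives

$$|m|\le C\langle|a||e|\rangle_{\rm core}+\tilde O(s^2\rho).$$

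Introduce the weighted norm

$$X_k=\max_{i\in\rm core}\frac{|e_i^k|}{(1+|a_i|^3)\exp(3\theta_ka_i^2/8)}.$$

Since $3/8<1/2$, (E2) shows that $\langle(1+a^4)\exp(3a^2/8)\rangle_{\rm core}\le C$. Hence $|m_k|\le CX_k+\tilde O(s^2\rho_k)$.

On the core, $a^2\le4\ell$, $\hat r=\rho$ and $r\le s\exp(3\theta a^2/8)$. So (22) yields

$$X_{k+1}\le\big(\exp(3\ell\delta_k/2)+C\delta_k\big)X_k+\tilde O(s^3\rho_k^2)\le\exp(2\ell\delta_k)X_k+\tilde O(s^3\rho_k^2).$$

The second inequality holds because $C$ has no logarithmic factor and $\ell\to\infty$.

Now $\rho_{k+1}^2=\exp(2\ell\delta_k)\rho_k^2$. Thus $X_k/\rho_k^2$ starts at $\tilde O(s)$ and increases by at most $\tilde O(s^3)$ per step. Using $m_{t+1}=\gamma_tm_t+O(s^3)$ for the last step, we obtain

$$|m_k|=\tilde O(s^{1-\varepsilon}\rho_k^2)\qquad(T_0\le k\le t+1).\tag{23}$$

**Step 7: closing the induction.** A neuron active at $t+1$ was active at all earlier times. By (22) and (23),

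$$|e^+|\le\exp(3a^2\delta/4)|e|+\tilde O(s^{-\varepsilon}\delta+s^2)\,r\hat r^2.$$

The quantity $r\hat r^2$ starts at $s^3$ and grows by a factor of at least $\exp(3a^2\delta/4)$ per step. Since $\sum_k\delta_k\le1$, we get $|e|=\tilde O(s^{-\varepsilon}r\hat r^2)$ at time $t+1$. Hence

$$w-\bar z-au=\Pi e+am-Q=\tilde O(s^{-\varepsilon}r\hat r^2)=\tilde O(s^{5\varepsilon})\,r,$$

where we used $\hat r\le s^{3\varepsilon}$. For small $s$ this is at most $s^{4\varepsilon}r$, which is (17). ∎

## D Proofs for Section 5

Put $Y_t=\sqrt2\,|u_t|/(s\Pi_t)$. Under (H), equation (18) gives

$$\begin{aligned}Y_{t+1}&=\Big[1+4s^2\big(\kappa-\Pi_t^2(1-\theta_t)^{-3/2}-3\Pi_t^2Y_t^2\big)\Big]Y_t+O(s^{2+3\varepsilon}),\\ \delta_t&=8s^2\,\Pi_t^2Y_t^2.\end{aligned}\tag{24}$$

For GD, $\Pi_t=1$. For WN, evaluate the constraint $\|w^t\|^2=\|w^0\|^2$ using (8), (16), (17) and (19). The result is

$$\Pi_t^{-2}=(1-\theta_t)^{-1/2}+Y_t^2/2+O(s^{3\varepsilon}).\tag{25}$$

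### D.1 Proofs of Theorems 5.1 and 5.3

**The WN profile.** Solving (3) gives

$$e^{(3-\kappa/2)\theta}\tilde H(\theta)=\int_0^\theta e^{(3-\kappa/2)v}\,\frac{\kappa(1-v)-1}{(1-v)^{3/2}}\,dv.$$

As for $H$, there is a unique zero $\tilde\theta_\infty\in(0,1)$, with $\tilde H$ positive before it and negative after it. On $(0,\tilde\theta_\infty]$,

$$(\tilde H-H)'+3(\tilde H-H)=\kappa(1/P-1)>0.$$

Thus $H(\tilde\theta_\infty)<0$, and so $\theta_\infty<\tilde\theta_\infty<1$.

We now treat both algorithms together and drop the tildes. For GD, put $P=1$. Choose $\bar\theta=(1+\theta_\infty)/2$.

**Verification of (H).** Squaring (24) gives

$$Y_{t+1}^2-Y_t^2=\delta_t\big(\kappa\Pi_t^{-2}-(1-\theta_t)^{-3/2}-3Y_t^2\big)+O(s^{2+3\varepsilon}).$$

Compare this with (2), or with (3) and (25). Each step multiplies $|Y_t^2-H(\theta_t)|$ by at most $1+C\delta_t$ and adds $O(s^{2+3\varepsilon})$. Its initial value is $O(s^4)$, and $\sum_t\delta_t\le1$. So, as long as (H) holds,

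$$Y_t^2=H(\theta_t)+O(s^{2\varepsilon}).\tag{26}$$

Since $H<0$ on $(\theta_\infty,\bar\theta]$, this forces $\theta_t\le\theta_\infty+o(1)$. It also gives $\Pi_t^2=P(\theta_t)+o(1)$. For $K$ large, depending only on $\kappa$, all inequalities in (H) then hold with a fixed margin. One step changes $\theta_t$, $Y_t$ and $\Pi_t$ by $o(1)$. By induction, (H) holds throughout the window.

**Onset time.** Let $T$ be the first step with $\theta_t\ge\theta_\infty/2$. By Lemma B.2, $\theta_{T_1}=O(s^{2\varepsilon})$ and $Y_{T_1}\sim\sqrt2\,s^\varepsilon$.

Fix a small $\xi>0$. While $\theta_t\le\xi$ and $Y_t\ge s^\varepsilon$, equations (24) and (26) give

$$Y_{t+1}/Y_t=1+4s^2\big(\kappa-1+O(\xi)+o(1)\big).$$

So $Y_t$ keeps increasing until $\theta_t$ reaches $\xi$, when $Y_t^2=H(\xi)+o(1)$. This takes $(1+O(\xi)+o(1))\,\varepsilon\ell/(4(\kappa-1)s^2)$ steps.

Throughout the window,

$$\theta_{t+1}-\theta_t=8s^2\big(P(\theta_t)H(\theta_t)+o(1)\big).\tag{27}$$

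Thus the passage from $\xi$ to $\theta_\infty/2$ takes $O_\xi(s^{-2})$ steps. Adding $T_1$ and letting $\xi\downarrow0$ gives the formula for $T$. Also $T-T_0\asymp\ell/s^2$, so the window extends beyond $T+s^{-2-\varepsilon}$.

**The limiting trajectory.** Equation (27) is an Euler scheme with vanishing error for a smooth differential equation. Hence $\theta_t=\Theta(\tau_t)+o(1)$ on bounded intervals of $\tau_t$.

Set $\theta_t=0$ and $\Pi_t=1$ for $t<T_0$. Then $\theta_t$ is nondecreasing with values in $[0,\theta_\infty+o(1)]$, and $\Theta$ increases from $0$ to $\theta_\infty$. So the convergence is uniform over $0\le t\le T+s^{-2-\varepsilon}$.

By (26), $2|u_t|^2/s^2=\Theta'(\tau_t)+o(1)$. The loss formula in (19) gives the statement on $R_t$ in part 3, and summing it gives part 4. Steps before $T_0$ are covered by Lemma B.2, which gives $|u_t|=O(s^3)$ and $h^{-1}\sum_{k<T_0}R_k=O(s^4)$.

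**Weights and spectrum.** The fraction of inactive neurons tends to zero uniformly in $t$. Since $e^{\bar\theta a^2/2}$ is integrable, it follows that $\langle r^2\rangle_{\rm inactive}=o_{\mathbb P}(s^2)$ uniformly. Together with (15)–(17) and (19), this gives

$$\|w^t-\bar z-au_t\|=o_{\mathbb P}(s).$$

Before $T_0$ the same bound follows from Lemma B.2. The Lipschitz property in Appendix A.3 lets us replace $\theta_t$ by $\Theta(\tau_t)$, which proves part 2. Part 1 follows from (9) and the uniform convergence in Appendix A.3.

Integrability also gives $\sup_{\theta\le\bar\theta}\|G_\theta\|^2\le C\max_ie^{\bar\theta a_i^2/2}=o_{\mathbb P}(h)$. Part 2 then implies $\lambda_{\max}(S_t)/h=|u_t|^2/s^2+o_{\mathbb P}(1)$, which completes part 3.

**Alignment.** If $\log d=O(\ell)$, then $T_1=O(\ell/s^2)$. By Lemma B.2, the line spanned by $u_{T_1}$ makes an angle $o(1)$ with $\beta$. By (18), this line turns by $O(s^{2+2\varepsilon})$ per step while $Y_t\ge s^\varepsilon$. That condition holds from $T_1$ until any fixed value of $\tau_t$, so the total rotation up to then is $o(1)$. Before $T_1$, and as $\tau_t\to\infty$, we have $|u_t|=o(s)$. This proves the last claim of Theorem 5.1. ∎

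### D.2 Proof of Corollary 5.2

Convergence and the value of the exponent follow from Theorem 5.1 and Proposition 3.2.

The right side of (1) is a weighted average over $[0,\theta_\infty]$ of the strictly increasing function $(1-v)^{-3/2}$. It is therefore continuous and strictly increasing in $\theta_\infty$. As $\theta_\infty\downarrow0$, it equals $1+\frac34\theta_\infty+O(\theta_\infty^2)$. As $\theta_\infty\uparrow1$, it is asymptotic to $6(1-e^{-3})^{-1}(1-\theta_\infty)^{-1/2}$. Inverting these relations gives the claims. ∎

### D.3 Proof of Theorem 5.4

Along (4), $J$ is positive and bounded. Suppose $\Theta_\lambda\uparrow1$ at a finite time $\tau_*$. Integrating the equation for $J$ gives

$$J(\tau)\le J(0)+\kappa-e^{-\lambda\tau_*}\int_{\theta_\infty/2}^{\Theta_\lambda(\tau)}(1-v)^{-3/2}\,dv\longrightarrow-\infty,$$

a contradiction. So the solution is global and $\Theta_\lambda<1$.

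Suppose instead that $\lim_{\tau\to\infty}\Theta_\lambda<1$. Then eventually $J'\ge J((\kappa-\lambda)/2-3J)$, so $\liminf J>0$. This contradicts the boundedness of $\Theta_\lambda$. Hence $\Theta_\lambda\uparrow1$.

Fix $\tau_{\max}$, and choose $\bar\theta<1$ larger than both $\theta_\infty$ and $\Theta_\lambda(\tau_{\max})$. The definition of $T$ does not depend on this choice. Up to $T$ the run is GD, so Appendix D.1 applies.

After $T$ we have $\Pi_t^2=e^{-\lambda\tau_t}$. In the variables $(\theta_t,\Pi_t^2Y_t^2)$, equation (24) is an Euler scheme for (4) with step $8s^2$ and local error $O(s^{2+3\varepsilon})$. By (26), its initial value converges to that of (4).

Choose $K$ so that the solution of (4) satisfies the bounds in (H) with a margin on $[0,\tau_{\max}]$. Grönwall's inequality then gives both (H) and $\theta_t=\Theta_\lambda(\tau_t)+o(1)$ on this interval. The "Weights and spectrum" argument of Appendix D.1 applies unchanged and proves the convergence of the ESD. ∎

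## E Limitations and Future Work

**Scaling regime.** We do not prove a power law at $s=1$ with a small ratio $n/d$, which is the setting of the experiments of Kothapalli et al. (2025). At fixed $s$, we expect saturation of tanh to truncate the tail near eigenvalues of order $s^{-2}$. We also do not treat Adam, or learning rates with $\eta/(2d)-1\gg s^2$. The exponent $12$ in Assumption 3.1 was not optimized.

**Time horizon.** The window in Theorem 5.1 is much longer than the duration $s^{-2}$ of the loss peak, but it is finite. We make no claim about $t\to\infty$ at fixed $d$, or about test error. In Theorem 5.4, weight decay starts at $T$, and $\tau\to\infty$ is taken after $d\to\infty$.

**The second layer.** The exact power law uses the Gaussian law of the fixed output weights, and it is carried by the row norms. In some trained networks, heavy tails appear to come from correlations between light-tailed entries (Martin & Mahoney, 2021). Whether self-stabilization produces such correlations when both layers are trained is open.
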